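# Disentanglement Remains Impossible with Bounded Distortion and Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Locatello's impossibility theorem shows that $d$ independent factors of variation cannot be recovered without supervision or inductive biases. We show that the impossibility survives when both are supplied, and we determine how far it extends. The generator is assumed to distort distances by a factor of at most $L$. The learner knows the data distribution, and it may adaptively request exact labels and ask arbitrary yes/no questions. Reaching error $\varepsilon$ still requires
$$\binom{d+k}{k}^{\Omega(1)}\quad\text{labels or questions},\qquad k=\lceil (L-1)^2/\varepsilon\rceil,$$
whenever $k$ exceeds a constant. No constant depends on $d$. The bound applies both to generators close to isometries and to errors close to chance level. For the Gaussian prior, we prove an upper bound that matches it up to the constant in the exponent.

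## 1 Introduction

### 1.1 Motivation

The study of disentanglement in [1] starts from an impossibility theorem, first published in [2]. Every factorized density on $\mathbb R^d$, $d>1$, is preserved by infinitely many bijections whose Jacobian entries are all non-zero almost everywhere. Unlabeled data cannot separate the true factors from their images under these maps.

The theorem leaves three questions open.

1. *Can the factors be recovered approximately?* A map with a dense Jacobian may be very close to the identity.
2. *Do a few labels remove the ambiguity?* The maps in the proof are orthogonal matrices in Gaussianized coordinates, so $d$ labels determine them. The experiments in [1] also succeed with little supervision.
3. *Does a regular generator remove the ambiguity?* Exact isometries are identifiable for non-Gaussian factors [5], and near-isometries are approximately identifiable [6, 7].

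We address the three together. Theorem 1 is an impossibility result for approximate recovery, with labels, under a distortion bound. Corollary 2 recovers the original theorem with a stronger conclusion. Theorem 3 shows that Theorem 1 is sharp.

### 1.2 Relation with Prior Work

**Non-identifiability.** Hyvärinen and Pajunen [3] built spurious solutions from radius-dependent rotations. Buchholz, Besserve and Schölkopf [4] showed that volume-preserving generators are not identifiable either. These results are qualitative and involve no labels. Our construction starts from the Gaussianization of [1, 2] and the rotations of [3]. We use about $d/2$ rotations at once, and each angle is a random function of all the radii.

**Near-isometries.** Buchholz and Schölkopf [6] recover non-Gaussian factors with an error quadratic in the deviation from an isometry. Their constant depends on the dimension. Nelson et al. [7] prove near-identifiability up to rigid motions for bi-Lipschitz decoders. We quantify the supervision needed to reduce such residual errors.

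**Lipschitz functions in high dimension.** Bizeul and Klartag [8] learn scalar Lipschitz functions with low-degree polynomials and give two-sided entropy estimates under the Gaussian measure. Their work is the closest precedent for the form of our bounds. Here all $d$ outputs must together form an invertible, exactly measure-preserving map whose distortion may be close to one. In addition, an exact label carries infinitely many bits, so an entropy bound does not give our lower bound.

**Gaussian rigidity.** Klindt, LeCun and Balestriero [9] show that Gaussian-preserving maps of minimal Dirichlet energy are orthogonal. Our Lemma 7 is a quantitative statement of the same kind.

## 2 Problem Formulation

Let $d\ge2$ and let $z\sim P$ have a product density. Write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and $\Phi$ for the standard normal distribution function. The coordinate-wise map
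$$T_i(s)=\Phi^{-1}\big(P(z_i\le s)\big)$$
gives the *standardized factors* $T(z)\sim\gamma$. The setting is as follows.

▷ **Prior.** The marginal densities belong to a fixed finite set $\mathcal P$. Each is bounded, is smooth and positive on an open interval, and vanishes elsewhere. Gaussian, uniform and logistic priors are examples. We write $\mathcal Z$ for the product of the intervals. An arbitrary product density reduces to the Gaussian case if distances are measured between standardized factors.

▷ **Inductive bias.** The observation is $x=g(z)$ with $g\in\mathcal G_L$. This is the class of maps from $\mathcal Z$ to a Euclidean space that satisfy
$$|z-z'|\le|g(z)-g(z')|\le L|z-z'|.$$

▷ **Learner.** The learner is a measurable, possibly randomized procedure. It knows $P$, $L$ and the exact law of $x$. It outputs a square-integrable representation $r(x)\in\mathbb R^d$.

▷ **Supervision.** The learner may request $n$ *labels*. For each, it either names $z$ and receives $g(z)$, or names $x\in g(\mathcal Z)$ and receives $g^{-1}(x)$. It may also ask $B$ arbitrary yes/no *questions* about $g$. All requests may be adaptive.

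▷ **Error.** We use the mean correlation coefficient
$$\operatorname{MCC}(X,Y)=\max_{\pi\in S_d}\frac1d\sum_{i=1}^d|\operatorname{corr}(X_{\pi(i)},Y_i)|,$$
where constants have correlation zero. The error is
$$\operatorname{err}=1-\operatorname{MCC}\big(r(x),T(z)\big)^2 .$$
Error $0$ is perfect recovery, and error $1$ is chance level.

Labels can simulate samples from any latent process whose law does not depend on $g$. The lower bound therefore also covers finite samples from auxiliary environments, interventions, time series, and the weakly-supervised pairs of [1].

## 3 Impossibility with Supervision and Inductive Bias

**Theorem 1.** *Fix $\mathcal P$ and $\alpha\in(0,1)$. There are $c,C>0$, depending only on $\mathcal P$ and $\alpha$, with the following property. Let $d\ge2$, $L>1$ and $0<\varepsilon\le1-\alpha$, and assume that*
$$k=\lceil(L-1)^2/\varepsilon\rceil\ge C.$$
*Then there are a smooth map $g_0$ and a family $\mathcal F\ni\mathrm{id}$ of smooth $P$-preserving diffeomorphisms of $\mathcal Z$ such that:*

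1. *all generators $g_0\circ F^{-1}$, $F\in\mathcal F$, belong to $\mathcal G_L$ and give the same law of $x$;*
2. *every learner with*
$$n+B\le\binom{d+k}{k}^{c}$$
*has $\mathbb E\operatorname{err}>\varepsilon$ on at least one of these generators.*

*Proof sketch.* (i) Group the standardized factors into blocks and rotate each block by an angle that depends on all block norms. Any choice of angles preserves the prior, and Lipschitz angles give small distortion (Lemma 4). (ii) Draw the angles from a Gaussian field whose variance is spread over $\binom{d+k}{k}^{\Omega(1)}$ directions (Lemma 5). (iii) Switch the field off where its derivative is large. The cutoff is designed so that a label reveals few bits about it (Lemma 6). (iv) Treat these bits as extra questions. A label then reveals a single direction of the field, and Gaussian concentration completes the proof. □

Taking $n=0$ strengthens the original theorem, with no regularity assumption on the prior.

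**Corollary 2.** *Let $P$ have any product density on $\mathbb R^d$, $d\ge2$, and let $\alpha\in(0,1)$. There are $P$-preserving maps $f_1=\mathrm{id},f_2,f_3,\dots$, bijective up to null sets, such that for all $a\ne b$:*

1. *every Jacobian entry of $f_a\circ f_b^{-1}$ is non-zero almost everywhere;*
2. *$\operatorname{MCC}\big(T(f_a(z)),T(f_b(z))\big)^2<\alpha$.*

*In standardized coordinates, these maps are smooth volume-preserving diffeomorphisms. In those coordinates, for every integer $k\ge C$, the first $2^{\lfloor\binom{d+k}{k}^c\rfloor}$ maps and their inverses are $(1+\sqrt k)$-Lipschitz. Here $c,C>0$ depend only on $\alpha$.*

**Implications.** Consider any polynomial budget $n+B\le d^A$.

▷ There is a distortion $L$, independent of $d$, at which no learner can guarantee $\mathbb E\operatorname{MCC}^2\ge\alpha$.

▷ For every $L\in(1,2]$, the worst-case error is at least $c_A(L-1)^2$, where $c_A>0$ is independent of $d$. This includes the uniform prior, which needs no labels at all when $L=1$ [5].

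## 4 How Many Labels Suffice?

**Theorem 3.** *There is a universal $C$ with the following property. Let $P=\gamma$, $d\ge2$, $L>1$, $\varepsilon\in(0,1)$ and $k=\lceil(L-1)^2/\varepsilon\rceil$.*

1. *Some learner achieves $\mathbb E\operatorname{err}\le\varepsilon$ on every $g\in\mathcal G_L$, using at most $\binom{d+k}{k}^C$ non-adaptive labels and no questions.*
2. *If $k\le d$, the same guarantee is achieved with at most $\binom{d+k}{k}^C\log(4/\varepsilon)$ i.i.d. labeled examples.*

**Discussion.** Let $n^\star$ be the least number of labels that guarantees expected error $\varepsilon$ for the Gaussian prior. In the range of Theorem 1, the two theorems give
$$\log n^\star\asymp\log\binom{d+k}{k}.$$
Solving for $\varepsilon$ gives the minimax error. For a universal $C'$, all $L>1$ and all $d^{C'}\le n\le2^d$, it has order
$$\min\left\{1,\ (L-1)^2\,\frac{\log(ed/\log n)}{\log n}\right\}.$$
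The implied constants are universal.

**Limitations.** The lower bound is a worst-case statement with unoptimized constants, so it is consistent with the success of few labels on small benchmarks. Chance level refers to the MCC: in our construction the block norms remain known. The matching upper bound is proved for the Gaussian prior and makes no claim about computation.

## 5 Proofs

For real $d,k>0$, let
$$\Psi(d,k)=k\log(1+d/k)+d\log(1+k/d).$$
This function is symmetric, increasing in each argument, and homogeneous of degree one. Hence
$$\min(1,t)\,\Psi(d,k)\le\Psi(d,tk)\le\max(1,t)\,\Psi(d,k).\tag{1}$$
For $k\le d$ we have $\Psi(d,k)\le k\log(2ed/k)$. For positive integers, the standard binomial estimates give
$$e^{\Psi(d,k)/2}\le\binom{d+k}{k}\le e^{\Psi(d,k)}.\tag{2}$$
Finally, for every $c>0$,
$$\sup_{d\ge2}\ d\log(10k)\,e^{-c\Psi(d,k)}\longrightarrow0\qquad(k\to\infty).\tag{3}$$
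To check (3), take any sequence $(d,k)$ with $k\to\infty$. The bound $\Psi(d,k)\ge\Psi(2,k)\ge\log k$ shows that $\Psi$ dominates $\log\log(10k)$, and also $\log d$ if $d$ is bounded. If $d\to\infty$, then eventually $\Psi(d,k)\ge A\log(d/A)$ for every fixed $A$.

For a vector-valued function $h$ of $w\sim\gamma$, we use the Hilbert norm
$$\|h\|^2=\tfrac1d\,\mathbb E|h(w)|^2 .$$
In Sections 5.1–5.4, constants depend at most on $\mathcal P$ and $\alpha$. Unnumbered constants may change from line to line.

### 5.1 Measure-Preserving Maps with Small Distortion

Let $m=\lfloor d/2\rfloor$ and $m'=\lceil d/2\rceil$, so that $d\le3m$. Split the coordinates into blocks $I_1,\dots,I_m$ of size two. If $d$ is odd, the last block has size three.

A pair carries one angle, and $R(\vartheta)$ is the planar rotation. A triple carries two angles, and $R(\vartheta)=R_{12}(\vartheta_1)R_{23}(\vartheta_2)$ is a product of rotations in two coordinate planes. For $\theta\in\mathbb R^{m'}$, let $R(\theta)$ be the resulting block-diagonal matrix. Let $j(l)$ be the block that carries angle $l$. Define
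$$u_j(w)=\exp(-|w_{I_j}|^2),\qquad u(w)\in[0,1]^m.$$
Functions of $u$ are regarded as functions of $w$ when we take their norms.

Choose $\rho\ge2$ so that, for both block sizes,
$$\mathbb E\big[|w_I|^2\mathbf 1\{|w_I|\le\rho-1\}\big]\ge(1-\alpha/4)|I|.\tag{4}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $e^{-\rho^2}$ and $1$ above $e^{-(\rho-1)^2}$. Given $\delta\in(0,1]$ and a smooth $\Theta:\mathbb R^m\to[-\pi,\pi]^{m'}$, set
$$\theta_l(u)=\delta\,\chi(u_{j(l)})\,\Theta_l(u),\qquad f[\Theta](w)=R\big(\theta(u(w))\big)\,w .$$

The map $f[\Theta]$ leaves $u$ unchanged. It is therefore a diffeomorphism, with inverse $w\mapsto R(\theta(u(w)))^{-1}w$. Conditionally on $u$, the blocks of $w$ are independent and uniform on spheres, so $f[\Theta]$ preserves $\gamma$. Since it also preserves $|w|$, it preserves volume. Only blocks of norm at most $\rho$ move, which gives
$$|f[\Theta](w)-f[\Theta'](w)|\le\sqrt2\,\rho\,\delta\,|\Theta(u(w))-\Theta'(u(w))|.\tag{5}$$

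The conjugate $F=T^{-1}\circ f[\Theta]\circ T$ is a smooth $P$-preserving diffeomorphism of $\mathcal Z$. It leaves $U=u\circ T$ unchanged.

**Lemma 4.** *For $\delta\in(0,1]$ and $\Lambda\ge1$, there are $a,b>0$ such that the map $g_0(y)=(ay,\,bU(y))$ satisfies*
$$g_0\circ F^{-1}\in\mathcal G_{1+C\delta\Lambda}$$
*for every smooth $\Lambda$-Lipschitz $\Theta:\mathbb R^m\to[-\pi,\pi]^{m'}$.*

*Proof.* Let $p_i$ be the $i$-th marginal density. For $i\in I_j$,
$$|\partial_iU_j|\le2\sqrt{2\pi}\,|T_i|\,e^{-T_i^2/2}\,p_i\le C.$$
The blocks are disjoint and $\mathcal Z$ is convex, so $U$ is $C$-Lipschitz. The map $\theta$ has Lipschitz constant at most $\delta(\Lambda+\sqrt2\,\pi\sup|\chi'|)\le C\delta\Lambda$.

For a block $I$, take a smooth function $\beta$ that is compactly supported in $\mathcal Z_I$ and equals $1$ on $\{|T_I|\le\rho\}$. Put
$$\Delta(\vartheta,y)=\beta(y)\big[T_I^{-1}(R(\vartheta)T_I(y))-y\big].$$
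For angles in $[-\pi,\pi]$, this function has bounded first and second derivatives, and $\Delta(0,\cdot)=0$. Thus
$$|\Delta(\vartheta,y)-\Delta(\vartheta',y')|\le C|\vartheta-\vartheta'|+C|\vartheta'|\,|y-y'|.$$
The constant is uniform over blocks because $\mathcal P$ is finite.

Block $I$ of $F(y)-y$ equals $\Delta(\theta_I(U(y)),y_I)$, since $\theta_I$ vanishes wherever $\beta\ne1$. Summing squares over the blocks gives
$$|F(y)-F(y')|\le(1+C_1\delta)|y-y'|+K|U(y)-U(y')|,\qquad K=C_1\delta\Lambda,\tag{6}$$
for some $C_1\ge1$. The same argument with $R^{-1}$ proves (6) for $F^{-1}$.

Set
$$t=\min(K,1),\qquad a=(1+C_1\delta)\sqrt{1+t},\qquad b=K\sqrt{(1+t)/t}.$$
Then $(1+C_1\delta)^2/a^2+K^2/b^2=1$. Write $z=F(y)$ and $z'=F(y')$. By (6) and Cauchy–Schwarz,
$$|z-z'|\le|g_0(y)-g_0(y')|.$$

In the other direction, $|U(y)-U(y')|=|U(z)-U(z')|\le C|z-z'|$. Applying (6) to $F^{-1}$ gives $|y-y'|\le(1+CK)|z-z'|$. Since $\delta\le t$, we have $a\le1+Ct$, and also $b^2\le2(K+K^2)$. Using $t\le\min(K,1)$, we obtain
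$$|g_0(y)-g_0(y')|^2\le\big[a^2(1+CK)^2+C^2b^2\big]|z-z'|^2\le(1+C'K)^2|z-z'|^2.\qquad\square$$

### 5.2 Random Angles

Let $q\ge1$ be real and put $\sigma=\sqrt{q/m}$. Define unit vectors in $\ell^2$ by
$$\varphi_1(s)=\Big(e^{-\sigma^2s^2/2}\,(\sigma s)^i/\sqrt{i!}\Big)_{i\ge0},\qquad \varphi(u)=\bigotimes_{j=1}^m\varphi_1(u_j).$$
They satisfy $\langle\varphi(u),\varphi(u')\rangle=e^{-\sigma^2|u-u'|^2/2}$.

Let $\xi_1,\dots,\xi_{m'}$ be independent sequences of i.i.d. standard normal variables, and set
$$G_l(u)=\langle\xi_l,\varphi(u)\rangle .$$
The $G_l$ are independent, stationary, almost surely smooth Gaussian fields of variance one. Let $\psi=2\pi\Phi-\pi$, applied entrywise. It is $\sqrt{2\pi}$-Lipschitz, and $\psi(G(u))$ is uniform on $(-\pi,\pi)^{m'}$ for each $u$.

Let $\Sigma=\mathbb E[\varphi(u(w))\otimes\varphi(u(w))]$. This is a positive operator of trace one.

**Lemma 5.** *There is a universal $c_0>0$ such that, with $N=e^{c_0\Psi(d,q)}$, the eigenvalues of $\Sigma$ larger than $1/N$ sum to at most $e^{-c_0q}$.*

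*Proof.* The $u_j$ are independent, so $\Sigma=\bigotimes_j\Sigma_j$, where $\Sigma_j=\mathbb E[\varphi_1(u_j)\otimes\varphi_1(u_j)]$ has trace one. The density of $u_j$ on $(0,1)$ is $1/(2\sqrt s)$ for a pair and $\sqrt{\log(1/s)/(2\pi s)}$ for a triple. Both lie in $L^{3/2}$, and both variances lie in $[v_0,1/4]$ for a universal $v_0>0$.

Let $\lambda_j$ be the top eigenvalue of $\Sigma_j$, and let $u_j'$ be an independent copy of $u_j$. Then
$$\lambda_j\ge|\mathbb E\varphi_1(u_j)|^2=\mathbb E e^{-\sigma^2(u_j-u_j')^2/2},\qquad \lambda_j^2\le\operatorname{tr}\Sigma_j^2=\mathbb E e^{-\sigma^2(u_j-u_j')^2}.\tag{7}$$

*Case $\sigma\le1$.* We have $1-s\le e^{-s}\le1-s/2$ on $[0,1]$. Hence (7) gives
$$v_0\sigma^2/2\le1-\lambda_j\le\sigma^2/4.$$
Independently for each $j$, draw an eigenvector of $\Sigma_j$ with probability equal to its eigenvalue. The sum we must bound is the probability that the product of the drawn eigenvalues exceeds $1/N$.

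The expected number of draws that miss the top eigenvector is at least $v_0q/2$. By Chernoff's bound, at least $v_0q/4$ draws miss it, except with probability $e^{-v_0q/16}$. In that event the product is at most
$$(\sigma^2/4)^{v_0q/4}\le e^{-v_0\Psi(d,q)/24}.$$
Here we used $\Psi(d,q)\le3\Psi(m,q)\le6q\log(4m/q)$.

*Case $\sigma>1$.* Monotonicity in $\sigma$ and Hölder's inequality in (7) give
$$\lambda_j^2\le\min(1-v_0,\ C\sigma^{-1/3})\le(2\sigma)^{-c}$$
for a universal $c>0$. Every eigenvalue of $\Sigma$ is then at most $(2\sigma)^{-cm/2}$. Since $\Psi(d,q)\le3m\log(2e\sigma^2)\le9m\log(2\sigma)$, none exceeds $1/N$ if $c_0\le c/18$. □

The next lemma makes the angles globally Lipschitz. Its last item controls what an exact label reveals about the cutoff.

**Lemma 6.** *For $\eta\in(0,1)$, there is a smooth $\omega:\mathbb R^m\to[0,1]$, determined by $G$, such that:*

1. *$\omega\,\psi(G)$ is $(C\sqrt q/\eta)$-Lipschitz;*
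2. *$\mathbb P(\omega(u)\ne1)\le\eta$ for every $u\in[0,1]^m$;*
3. *there is a deterministic list of at most $(10\sqrt q)^{d^2}$ functions with values in $[0,1]$ such that, for every $G$ and every $u\in[0,1]^m$, one of them agrees with $\omega$ at $u$.*

*Proof.* We first show that for every $p\in\mathbb R^m$,
$$\mathbb E\sup_{|u-p|\le1/\sigma}\|DG(u)\|_{\mathrm{op}}\le9\sigma\sqrt d.\tag{8}$$
By scaling, we may take $\sigma=1$. Consider the process $X(h,v,y)=y^\top DG(p+h)\,v$, where $|h|\le1$ and $|v|=|y|=1$. The spectral measure of $G_l$ is the law of $\nu\sim\mathcal N(0,I_m)$, so
$$\mathbb E\big(\partial_vG_l(p+h)-\partial_vG_l(p+h')\big)^2\le\mathbb E\big[(\nu\cdot v)^2(\nu\cdot(h-h'))^2\big]\le3|h-h'|^2.$$
The increments of $X$ therefore have $L^2$ norm at most
$$|y-y'|+|v-v'|+\sqrt3\,|h-h'|\le3\,|(h,v,y)-(h',v',y')|.$$
The Sudakov–Fernique inequality gives $\mathbb E\sup X\le3(2\sqrt m+\sqrt{m'})\le9\sqrt d$, which is (8).

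*The net.* Divide $[0,1]^m$ into $\lceil8\sqrt q\rceil^m$ equal cubes and slightly perturb their centers. This gives a net of at most $(9\sqrt q)^m$ points, with covering radius at most $1/(8\sigma)$, in which no $m+2$ points lie on a common sphere. By compactness, there is $r_0\in(0,1/(8\sigma)]$ with the following property: for every $u\in[0,1]^m$, any interval of length $2r_0$ contains the distances from $u$ to at most $m+1$ net points.

*The cutoff.* For a subset $A$ of the net, let $\omega_A$ be the convolution of
$$u\mapsto\min\{1,\,(2-4\sigma\operatorname{dist}(u,A))_+\}$$
with a fixed mollifier of radius $r_0$. Set $\omega_\emptyset=0$. Call a net point $p$ *good* if the supremum in (8) is at most $9\sigma\sqrt d/\eta$. Let $A^\star$ be the set of good points, and take $\omega=\omega_{A^\star}$.

For item 1, note that $\omega$ is $4\sigma$-Lipschitz and vanishes at distance more than $1/\sigma$ from $A^\star$. Hence
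$$\|D(\omega\,\psi(G))\|_{\mathrm{op}}\le9\sqrt{2\pi}\,\sigma\sqrt d/\eta+4\pi\sigma\sqrt d\le C\sqrt q/\eta .$$

For item 2, $\omega(u)=1$ whenever a net point nearest to $u$ is good. By (8) and Markov's inequality, a given net point fails to be good with probability at most $\eta$.

For item 3, let $A$ be the set of good points at distance at most $\operatorname{dist}(u,A^\star)+2r_0$ from $u$. Then $|A|\le m+1$. The distance functions to $A$ and $A^\star$ agree on the ball of radius $r_0$ around $u$, so $\omega(u)=\omega_A(u)$. The net has at most $(10\sqrt q)^{m(m+1)}\le(10\sqrt q)^{d^2}$ subsets of size at most $m+1$. □

### 5.3 Proof of Theorem 1

**Step 1: the family.** Put $\delta^2=\varepsilon/(1-\alpha)\le1$. Fix $\eta\in(0,1)$, depending only on $\alpha$, such that
$$\sqrt{1-\eta}\,\sqrt{1-\alpha/4}-5\rho\sqrt\eta>\sqrt{1-\alpha}.\tag{9}$$
Let $\Lambda=C\sqrt q/\eta$ be the Lipschitz constant in Lemma 6. Let $\mathcal F$ consist of the maps $F$ built from all smooth $\Lambda$-Lipschitz $\Theta$, and take $g_0$ from Lemma 4. The generators $g_0\circ F^{-1}$ have distortion at most $1+C_2\delta\sqrt q$. We choose
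$$q=(L-1)^2/(C_2\delta)^2,$$
so that this bound equals $L$. For $k\ge2$ we have $q\ge c_1k$ with $c_1>0$. Taking the constant $C$ in the theorem large therefore makes $q$ as large as we need. Every $F\in\mathcal F$ preserves $P$, so item 1 holds.

By (1) and (2), $\sqrt N\ge\binom{d+k}{k}^c$ for some $c>0$. It is thus enough to consider a learner with $n+B\le\sqrt N$. We draw the generator at random by setting $\Theta=\omega\,\psi(G)$, and show that the average error exceeds $\varepsilon$.

The vector $w=T(g_0^{-1}(x))\sim\gamma$ is a fixed invertible function of $x$. We regard $r$ as a function of $w$. The standardized factors are $T(z)=f^\star(w)$, where $f^\star=f[\omega\,\psi(G)]$ and $\|f^\star\|=1$.

Let $\hat r$ be $r$ with each coordinate centered and scaled to unit variance, and with constant coordinates replaced by zero. Then
$$\operatorname{MCC}=\max_\Pi\langle\Pi\hat r,f^\star\rangle,$$
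where $\Pi$ ranges over the $2^dd!$ signed permutations. Write $D_v(h)$ for the distance from $h$ to $\mathbb Rv$ in the norm $\|\cdot\|$. Since $\|\Pi\hat r\|\le1$,
$$\sqrt{\operatorname{err}}\ge\min_\Pi D_{\Pi\hat r}(f^\star).\tag{10}$$

**Step 2: a fixed guess fails.** For a field $\Gamma$, abbreviate $f_\Gamma=f[\psi(\Gamma)]$. By (5),
$$\|f_\Gamma-f_{\Gamma'}\|\le5\rho\delta\,\|\Gamma-\Gamma'\|.\tag{11}$$

Fix $w$ and a block with $|w_I|\le\rho-1$. In $f_G$, the angles of this block are independent and uniform on $(-\pi\delta,\pi\delta)$. Put $s=\sin(\pi\delta)/(\pi\delta)$. The product formula for the sine gives $0\le s\le1-\delta^2$. The mean rotation is $sI_2$ for a pair and $\operatorname{diag}(s,s^2,s)$ for a triple. The rotated block thus has total variance at least $\delta^2|w_I|^2$. By (4),
$$\mathbb E\|f_G-\mathbb Ef_G\|^2\ge(1-\alpha/4)\,\delta^2 .$$

Let $E_0\subset\ell^2$ be the span of the eigenvectors of $\Sigma$ with eigenvalue larger than $1/N$. Its orthogonal complement $E_1$ is infinite-dimensional. Projecting the $\xi_l$ onto these spaces splits $G=G^0+G^1$ into independent fields. Lemma 5 gives $\mathbb E\|G^0\|^2\le e^{-c_0q}$. By (11),
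$$S:=\big(\mathbb E\|f_{G^1}-\mathbb Ef_{G^1}\|^2\big)^{1/2}\ge\delta\big(\sqrt{1-\alpha/4}-5\rho e^{-c_0q/2}\big).\tag{12}$$
By (5) and Lemma 6(2), $\mathbb E\|f^\star-f_G\|^2\le2\pi^2\rho^2\delta^2\eta$. Therefore
$$\big(\mathbb E\|f^\star-f_{G^1}\|^2\big)^{1/2}\le5\rho\delta\big(\sqrt\eta+e^{-c_0q/2}\big).\tag{13}$$

The operator $\Sigma$ has norm at most $1/N$ on $E_1$. By (11), $f_{G^1}$ is a Lipschitz function of the Gaussian coefficients of $G^1$, with constant
$$\ell=5\rho\delta/\sqrt{Nd}.$$
We apply the Gaussian Poincaré and concentration inequalities. They extend to infinitely many coefficients by truncating the eigenvector expansion.

Fix $v$. The component of $f_{G^1}$ along $v$ has variance at most $\ell^2$, so $\mathbb ED_v(f_{G^1})^2\ge S^2-\ell^2$. The variance of $D_v(f_{G^1})$ is also at most $\ell^2$. Hence $\mathbb ED_v(f_{G^1})\ge S-\sqrt2\,\ell$, and for $t>0$,
$$\mathbb P\Big(D_v(f_{G^1})<S-\ell(\sqrt2+t)\Big)\le e^{-t^2/2}.\tag{14}$$

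**Step 3: adaptive labels.** The answer to a label request depends on the generator only through $\omega(u)\psi(G(u))$ at the single point $u=U(z)=U(g_0^{-1}(x))$. For either type of request, this point is determined by the request itself.

Define an *advice string* to consist of $B$ bits and $n$ entries of the list in Lemma 6(3). Given an advice string, we simulate the learner. Questions are answered with the given bits. The $i$-th label is computed with the $i$-th listed function in place of $\omega$. We extend the learner arbitrarily, within its budget, to transcripts that cannot occur. For every $G$ and every value of the learner's randomness, some advice string reproduces the true interaction.

Fix an advice string and a signed permutation $\Pi$. Condition on $G^0$ and on the learner's randomness. The simulated output $v=\Pi\hat r$ is then determined by $n$ adaptive evaluations of $G^1$.

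Apply Gram–Schmidt to the projections onto $E_1$ of the queried vectors $\varphi(u)$. Whenever one is linearly dependent on the vectors already chosen, add a new orthogonal unit vector instead. This produces orthonormal $e_1,\dots,e_n\in E_1$. Each $e_i$ is determined by the variables $\zeta_{li'}=\langle\xi_l,e_{i'}\rangle$ with $i'<i$, and $v$ is a function of $\zeta$.

By rotation invariance and induction on $i$, the $\zeta_{li}$ are i.i.d. standard normal. Moreover, conditionally on $\zeta$, the $\xi_l$ are independent standard Gaussians on the orthogonal complement of $e_1,\dots,e_n$ in $E_1$.

Keep the directions $e_i$ and replace the coefficients $\zeta$ by an independent copy $\zeta'$. The resulting field $G'$ has the law of $G^1$ and is independent of $v$. Thus (14) applies to $D_v(f_{G'})$. Also, except with probability $e^{-t^2/2}$,
$$\|f_{G^1}-f_{G'}\|\le\ell\,|\zeta-\zeta'|\le\sqrt2\,\ell\,(\sqrt{nd}+t).$$
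Combining the two bounds gives
$$\mathbb P\Big(D_v(f_{G^1})<S-3\ell(1+t+\sqrt{nd})\Big)\le2e^{-t^2/2}.\tag{15}$$

**Step 4: union bound.** There are at most
$$M=2^B\,(10\sqrt q)^{nd^2}\,2^dd!$$
choices of advice string and signed permutation. Take $t=\sqrt{2\log(2M/\eta)}$. With probability at least $1-\eta$, the event in (15) occurs for none of them. Since $n+B\le\sqrt N$, (3) gives
$$3\ell(1+t+\sqrt{nd})\le C\delta\sqrt{\frac{(n+B+1)\,d\log(10q)}{N}}=\delta\cdot o(1).$$
Here $o(1)\to0$ as $q\to\infty$, uniformly in $d$, $\delta$ and the learner.

By (10) and (12), with probability at least $1-\eta$,
$$\sqrt{\operatorname{err}}+\|f^\star-f_{G^1}\|\ge\delta\big(\sqrt{1-\alpha/4}-o(1)\big).$$
Taking $L^2$ norms and using (13), we obtain
$$\sqrt{\mathbb E\operatorname{err}}\ge\delta\Big(\sqrt{1-\eta}\,\sqrt{1-\alpha/4}-5\rho\sqrt\eta-o(1)\Big).$$
For large $q$, (9) shows that the right side exceeds $\delta\sqrt{1-\alpha}=\sqrt\varepsilon$. Some generator in the family therefore has expected error larger than $\varepsilon$. □

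### 5.4 Proof of Corollary 2

First let $P=\gamma$. Take $c,C$ from Theorem 1 and put $B_k=\lfloor\binom{d+k}{k}^c\rfloor$. Suppose that $f_1=\mathrm{id},\dots,f_M$ have been constructed. Let $k\ge C$ be the least integer with $M\le2^{B_k}$.

Apply Theorem 1 with $L=1+\sqrt k$ and $\varepsilon=1-\alpha$. Consider the learner that uses $B_k$ questions to find an index $a\le M$ maximizing $\operatorname{MCC}(f_a(w),F(w))$, and then outputs $f_a\circ g_0^{-1}$. The theorem gives $F\in\mathcal F$ such that
$$\operatorname{MCC}(f_a(w),F(w))^2<\alpha\qquad\text{for all }a\le M.$$
This map preserves volume, by Section 5.1. Both $g_0$ and $g_0\circ F^{-1}$ lie in $\mathcal G_L$, so $F$ and $F^{-1}$ are $L$-Lipschitz.

We set $f_{M+1}=QF$ for a rotation $Q$ near the identity, which keeps all of these properties. At a given point $w$, each entry of
$$Q\,DF(w)\,Df_a(w)^{-1}$$
and of its inverse is the inner product of a row of $Q$ with a non-zero vector that does not depend on $Q$. It is therefore non-zero for Haar-almost every $Q$. By Fubini's theorem, we can choose $Q$ so that all of these entries are non-zero for almost every $w$. This completes the induction.

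For a general product density, conjugate every map by $T$. The map $T$ is a bijection between sets of full measure. Both $T$ and its inverse have a diagonal, invertible derivative almost everywhere, with respect to $P$ and $\gamma$ respectively. By the chain rule, the Jacobian entries remain non-zero almost everywhere. □

### 5.5 Proof of Theorem 3

Let $V_j$ be the space of polynomials on $\mathbb R^d$ of degree at most $j$. Its dimension is $J=\binom{d+j}{j}$. Let $\mathsf P_j$ be the orthogonal projection onto $V_j$ in $L^2(\gamma)$, applied to each coordinate.

**Lemma 7.** *Let $f$ be a $\gamma$-preserving bijection of $\mathbb R^d$ such that $f$ and $f^{-1}$ are $L$-Lipschitz, with $L>1$. For every $j\ge1$,*
$$\|f-\mathsf P_jf\|^2\le2(L-1)^2/j .$$

*Proof.* The change of variables formula gives $\log|\det Df(w)|=(|f(w)|^2-|w|^2)/2$ almost everywhere. Since $f(w)\sim\gamma$, it follows that $\mathbb E\log|\det Df|=0$.

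Every singular value $s$ of $Df$ lies in $[1/L,L]$. By convexity of $t\mapsto e^{2t}$,
$$s^2\le\frac{L^2+L^{-2}}2+\frac{L^2-L^{-2}}{2\log L}\,\log s .$$
Summing over the singular values and taking expectations gives
$$\tfrac1d\,\mathbb E\|Df\|_{\mathrm F}^2\le(L^2+L^{-2})/2 .$$

Let $W_i$ be the squared norm of the degree-$i$ Hermite component of $f$. Then $W_0=0$, $\sum_iW_i=1$ and $\sum_iiW_i=\frac1d\mathbb E\|Df\|_{\mathrm F}^2$. Hence
$$j\sum_{i>j}W_i\le\sum_{i\ge1}(i-1)W_i\le\frac{(L-1/L)^2}{2}\le2(L-1)^2.\qquad\square$$

**Reduction to regression.** The learner selects any $g_0\in\mathcal G_L$ that produces the known law of $x$. The images of $g$ and $g_0$ are closed, so both equal the support of this law. Thus $f=g^{-1}\circ g_0$ satisfies the assumptions of Lemma 7. The label of $x=g_0(w)$ is $f(w)$.

Let $r$ be any estimate of $f$. Since $f_i$ has variance one,
$$|\operatorname{corr}(r_i,f_i)|\ge\operatorname{corr}(r_i,f_i)^2\ge1-\mathbb E(r_i-f_i)^2 .$$
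It follows that $\operatorname{err}\le2\|r-f\|^2$. By Lemma 7, the approximation error $\tau=\|f-\mathsf P_jf\|^2$ is at most $2k\varepsilon/j$.

**Part 1.** We use the following result of Dolbeault and Cohen [10, Theorem 1]. There is a universal $C_*\ge1$ such that every $J$-dimensional subspace $V\subset L^2(\mu)$ admits a random set of at most $C_*J$ points, and a reconstruction $\tilde h\in V$ from the values of $h$ at these points, satisfying
$$\mathbb E\|h-\tilde h\|_{L^2(\mu)}^2\le C_*\min_{p\in V}\|h-p\|_{L^2(\mu)}^2\qquad\text{for every }h\in L^2(\mu).$$
The law of the points does not depend on $h$.

Take $j=\lceil4C_*\rceil k$ and $V=V_j$. Apply the result to every coordinate of $f$, using the same points. Then $\mathbb E\operatorname{err}\le2C_*\tau\le\varepsilon$. By (1) and (2), the number of labels is at most $\binom{d+k}{k}^C$.

**Part 2.** Take $j=40k$, so that $\tau\le\varepsilon/20$. Let $H$ be the reproducing kernel of $V_j$, which satisfies $\mathbb EH(w,w)=J$. Put
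$$A=256\cdot9^jJ,\qquad\Omega=\{w:H(w,w)\le A\}.$$
Markov's inequality gives $\gamma(\Omega^c)\le9^{-j}/256$. Gaussian hypercontractivity gives $(\mathbb Ep^4)^{1/2}\le3^j\,\mathbb Ep^2$ for $p\in V_j$. By Cauchy–Schwarz,
$$\mathbb E[p^2\mathbf 1_{\Omega^c}]\le\mathbb Ep^2/16 .$$

Start from $r=0$. In each round, use $4A$ fresh labeled examples to update
$$r^+=r+\frac1{4A}\sum_{i=1}^{4A}(f-r)(w^i)\,\mathbf 1_\Omega(w^i)\,H(w^i,\cdot).$$
Write $e=\mathsf P_jf-r$ and $e^+=\mathsf P_jf-r^+$. Given $r$, the mean of $e^+$ is
$$\mathsf P_j(\mathbf 1_{\Omega^c}e)-\mathsf P_j\big(\mathbf 1_\Omega(f-\mathsf P_jf)\big),$$
whose squared norm is at most $\|e\|^2/8+2\tau$. The variance of $e^+$ is at most $\|f-r\|^2/4=(\|e\|^2+\tau)/4$. Hence
$$\mathbb E\|e^+\|^2\le\tfrac38\,\mathbb E\|e\|^2+\tfrac94\,\tau .$$

Initially $\|e\|\le1$. After $\lceil\log_2(4/\varepsilon)\rceil$ rounds we have $\mathbb E\|f-r\|^2\le\varepsilon/4+5\tau\le\varepsilon/2$, and so $\mathbb E\operatorname{err}\le\varepsilon$. Finally, $k\le d$ implies $\binom{d+k}{k}\ge2^k$. Together with (1) and (2), this gives $4A\le\binom{d+k}{k}^{C}$. □
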